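\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\tilde{\mathcal{O}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psrl}{\texttt{PSRL-POMDP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assE}{Assumption E}

\title{Exact Regret Exponents for Unknown Partially Observable MDPs\\ with Accurate Beliefs or Estimable Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

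\begin{document}
\maketitle

\begin{abstract}
An agent in an unknown Partially Observable Markov Decision Process (POMDP) can be wrong about the dynamics, and it can be wrong about the state. Jafarnia-Jahromi, Jain and Nayyar make one assumption against each error: sampled beliefs become accurate, and the transition kernel can be estimated at the rate of its pseudo-counts. They prove $\otil(T^{2/3})$ Bayesian regret in the average-cost setting and leave $\otil(\sqrt T)$ open. We find the best exponent of $T$, among bounds polynomial in the problem size, for every subset of these assumptions. It is $1/2$ with both, and their algorithm attains it. It is $3/4$ with either one alone. If costs are observed, the exponent for accurate beliefs alone stays at $3/4$, while the exponent for an estimable kernel alone drops to $3/5$. Each value comes with an algorithm and a lower bound for all algorithms.
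\end{abstract}

\section{Introduction}

Regret analyses for tabular MDPs rest on one statistical fact: after $n$ visits to a state-action pair, its transition probabilities are known to within about $1/\sqrt n$. With a bound $H$ on the span of the relative value function, this gives regret of order $\sqrt T$ in $T$ steps \citep{jaksch,ouyang}. In a POMDP the visits are hidden. Moreover, the agent acts on a belief computed from its model, so a small model error can grow into a large error about the state.

\citet{source} carry the MDP analysis over to average-cost POMDPs with a known observation kernel. They replace visit counts by \emph{pseudo-counts}, which are built from posterior expected visit counts, and they impose two conditions. The first, called Assumption B here, says that the belief under a sampled model approaches the true belief at rate $1/\sqrt t$. The second, Assumption E, says that each row of the kernel can be estimated as accurately as if its pseudo-count were a number of direct samples. Their algorithm \psrl{} then has Bayesian regret $\otil(T^{2/3})$.

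In this paper, we determine how far that theorem can be improved, both in its rate and in its hypotheses. Table~\ref{tab} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Assumptions & General costs & Observed costs\\
\midrule
B and E & $1/2$ & $1/2$\\
B only & $3/4$ & $3/4$\\
E only & $3/4$ & $3/5$\\
neither & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Regret exponents (Definition~\ref{def:exp}). The only earlier upper bound under these assumptions is $2/3$, in the first row. The lower bounds in the first and last rows are standard.}
\label{tab}
\end{table}

Thus the rate improves to $\sqrt T$, but removing either assumption makes even $T^{2/3}$ unattainable. For Assumption E alone, this happens in a four-state POMDP whose whole kernel is learned at rate $1/\sqrt t$ under every policy. The exponent $3/5$ takes the most work. Its lower bound is a combination lock that advances so slowly that the password is below the resolution of Assumption E. Its upper bound expands the cost of an episode in the number of transitions that the estimate cannot account for, and then applies a cutting-plane method.

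\subsection{Related Literature}

Two lines of work on POMDPs are relevant, and we also borrow several tools.

\noindent\textbf{Average-cost POMDPs.} The closest work is \citet{source}; we use the numbering of its arXiv version. Later papers replace its assumptions by structural ones. With positive transition probabilities and full-rank conditions, \citet{xiong} obtain regret of order $T^{2/3}$, and \citet{russo} obtain $\otil(\sqrt T)$ for a known observation kernel. \citet{zhang} prove finite-sample recovery of the kernels under revealing and coverage conditions. Our upper bounds need no rank, positivity or mixing condition. We know of no earlier lower bound above $\sqrt T$ under Assumption B or E.

\noindent\textbf{Episodic POMDPs.} Combination locks rule out polynomial guarantees in general \citep{kal,tang}, and two of our examples are built from them. For revealing POMDPs, see \citet{liu} and \citet{tang} for square-root upper bounds and \citet{chen} for a $T^{2/3}$ lower bound in the multi-step case. \citet{lee} make the kernel estimable by disclosing the states after each episode. The exponents we find under Assumption E have a different origin: there are no free resets, so the agent must decide how long to trust its belief.

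\noindent\textbf{Tools.} The proof of Theorem~\ref{thm:Bup}(b) combines a likelihood bound with the elliptical potential \citep{abbasi}, as in \citet{tang}. Section~\ref{sec:obs} reduces the problem to a linear bandit with action-dependent corruption, a model studied by \citet{ltww}. We solve the version we need with center-of-gravity cuts \citep{grunbaum} and barycentric spanners \citep{ak}.

\section{Preliminaries}

A POMDP has $S$ states, $A$ actions and $O$ observations. The cost $C(s,a)\in[0,1]$ and the observation kernel $\eta(o|s)$ are known. The transition kernel $\theta(s'|z)$, where $z=(s,a)$, is unknown. Put $\|\theta-\theta'\|_z:=\sum_{s'}|\theta(s'|z)-\theta'(s'|z)|$ and, for a belief $b$, $c(b,a):=\sum_s b(s)C(s,a)$. The class $\Theta_H$ consists of the kernels for which a number $J(\theta)$ and a function $0\le v(\cdot;\theta)\le H$ satisfy
\begin{equation}\label{eq:bellman}
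J(\theta)+v(b;\theta)=\min_a\big\{c(b,a)+\E_\theta[v(b';\theta)\mid b,a]\big\}\quad\text{for all }b.
\end{equation}
Here $b'$ is the Bayes update of $b$ after action $a$ and the next observation. A minimizer $\pi^*(b;\theta)$ is an optimal policy. To check that our examples lie in $\Theta_H$ we use the following fact, proved in Appendix~\ref{app:other}.

\begin{lemma}\label{lem:span}
Let $V_n(b)$ be the optimal $n$-step cost from belief $b$. If $|V_n(b)-nJ|\le1$ for all $n$ and $b$, then $\theta\in\Theta_3$ and $J(\theta)=J$.
\end{lemma}

\paragraph{The learning protocol.} The true kernel $\theta_*$ is drawn from a known prior $f$ on $\Theta_H$, and $s_1$ from a known law that may depend on $\theta_*$. At each time $t\le T$, where $T\ge2$, the agent sees $o_t\sim\eta(\cdot|s_t)$ and chooses $a_t$. It incurs $c_t:=C(z_t)$, where $z_t=(s_t,a_t)$, and then $s_{t+1}\sim\theta_*(\cdot|z_t)$. The regret is $R_T:=\E[\sum_{t\le T}(c_t-J(\theta_*))\mid\theta_*]$, and $\E[R_T]$ is the Bayesian regret. In general the agent does not see $c_t$. We say that \emph{costs are observed} if $C(s,\cdot)=C(s',\cdot)$ whenever $s$ and $s'$ can emit a common observation, so that $c_t$ is a function of $(o_t,a_t)$.

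Let $\calF_t$ and $\calF_{t+}$ be the agent's information just after seeing $o_t$ and just after choosing $a_t$. They include the private randomness used so far, which does not affect any posterior. Let $f_t$ be the posterior of $\theta_*$, and let $h_t(\theta)$ be the posterior of $s_t$ computed under $\theta$. A belief is set arbitrarily after an observation of probability zero. We often use the \emph{sampling property}: if $\theta'\sim f_\sigma$ is drawn at a stopping time $\sigma$, then $\theta'$ and $\theta_*$ have the same conditional law given $\calF_\sigma$.

With $n_t(z):=\sum_{u<t}\one(z_u=z)$, the pseudo-count is
\[
\tilde m_t(z):=\max_{u\le t}\big\lceil\E[n_u(z)\mid\calF_{(u-1)+}]\big\rceil,\qquad m_t(z):=\max\{1,\tilde m_t(z)\}\le t .
\]
This is the choice made in Section 5 of \citet{source}, and the smallest one that their definition allows.

\section{The Algorithms and the Assumptions}

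\psrl{} works in episodes. Episode $k$ starts at time $t_k$ and has length $T_k$, with $T_0=1$. The algorithm draws $\theta_k\sim f_{t_k}$ and plays $a_t=\pi^*(h_t(\theta_k);\theta_k)$ for as long as $t\le t_k+T_{k-1}$ and $\tilde m_t(z)\le2\tilde m_{t_k}(z)$ for all $z$. Write $k(t)$ for the episode containing $t$, and $K_T$ for the number of episodes. Lemmas C.2 and C.5 of \citet{source} and their proofs, which follow \citet{ouyang} and use neither assumption below, give
\begin{equation}\label{eq:known}
T_k\le2\sqrt T,\qquad K_T=\order\big(\sqrt{SAT\log T}\big),\qquad \E\sum_{k\le K_T}T_k\big(J(\theta_k)-J(\theta_*)\big)\le\E[K_T].
\end{equation}

We also use a variant, \texttt{PSRL-Restart}, whose episodes have fixed length $\lceil T^{1/4}\rceil$. It draws $\theta_k\sim f_{t_k}$ and follows $\pi^*(\cdot;\theta_k)$, but it starts the filter of $\theta_k$ from the marginal belief $\p(s_{t_k}=\cdot\mid\calF_{t_k})$. A third algorithm appears in Section~\ref{sec:obs}.

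\begin{assB}[accurate beliefs]
Under \psrl, $\E\|h_t(\theta_*)-h_t(\theta_{k(t)})\|_1\le K_1/\sqrt t$ for all $t\le T$.
\end{assB}

\begin{assE}[estimable kernel]
Under every algorithm there are $\calF_t$-measurable kernels $\hat\theta_t$ such that, with probability at least $1-\delta$ for $\delta=T^{-2}$, we have $\|\theta_*-\hat\theta_t\|_z\le K_2/\sqrt{m_t(z)}$ for all $z$ and all $t\le T$.
\end{assE}

These are Assumptions 3 and 4 of \citet{source}. Their Assumption 3 has $t_{k(t)}$ in place of $t$, which changes $K_1$ by a factor of at most $\sqrt2$ because $t/2\le t_{k(t)}\le t$. As in their statement, the expectation includes the prior. Our upper bounds use Assumption E only for the algorithm being analyzed. Our examples for Assumption E satisfy it for every algorithm and every $\delta$.

We take $H,K_1,K_2\ge1$. The symbol $\poly$ denotes a polynomial in $S,A,O,H,\log T$ and the constants of whichever assumptions are imposed.

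\begin{definition}\label{def:exp}
The regret exponent of a set of assumptions is the infimum of those $\gamma$ for which, with one fixed polynomial, every problem satisfying the assumptions at horizon $T$ admits an algorithm with $\E[R_T]\le\poly\cdot T^\gamma$.
\end{definition}

\begin{theorem}\label{thm:main}
The regret exponents are those of Table~\ref{tab}.
\end{theorem}

This follows from Theorems~\ref{thm:Bup}--\ref{thm:obsup} and one standard example. A two-armed Bernoulli bandit, with the last loss as a fully observed state, satisfies both assumptions with $K_1=1$ and $K_2=\order(\sqrt{\log T})$, and forces regret $\Omega(\sqrt T)$ \citep{auer}.

The next lemma replaces the step that produces $T^{2/3}$ in \citet{source}. They bound the tail of $n_t/m_t$ by Markov's inequality. We use the mean of this ratio directly.

\begin{lemma}\label{lem:count}
Suppose Assumption E holds. For either algorithm above, let $L$ and $\bar K$ be deterministic bounds on the length and the number of episodes. Then
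\[
\calM:=\sum_{t\le T}\E\|\theta_{k(t)}-\theta_*\|_{z_t}\le 4+4SAL+2K_2SA\sqrt{2L\bar K(1+\log T)} .
\]
\end{lemma}
\begin{proof}
By the sampling property, each of $\theta_*$ and $\theta_k$ violates the bound of Assumption E at time $t_k$ with probability at most $T^{-2}$. Episodes with a violation contribute at most $4$. In the others, $\|\theta_k-\theta_*\|_z\le2K_2/\sqrt{m_{t_k}(z)}$.

Fix $z$ and drop it from the notation. At most $2L$ visits to $z$ occur in episodes with $n_{t_k}<L$, and each contributes at most $2$. Let $\mathcal V$ be the set of the remaining visit times. For $t\in\mathcal V$ we have $n_{t+1}\le2n_{t_{k(t)}}$, so $\sum_{t\in\mathcal V}1/n_{t_{k(t)}}\le2(1+\log T)$. The event $\{t_k=t\}$ and the variable $m_t$ are $\calF_{(t-1)+}$-measurable, so $\E[n_{t_k}/m_{t_k};\,t_k\le T]\le1$. By Cauchy--Schwarz,
\[
\E\sum_{t\in\mathcal V}\frac1{\sqrt{m_{t_{k(t)}}}}\le\Big(\E\sum_{t\in\mathcal V}\frac1{n_{t_{k(t)}}}\Big)^{1/2}\Big(\E\sum_{k\le K_T}L\,\frac{n_{t_k}}{m_{t_k}}\Big)^{1/2}\le\sqrt{2(1+\log T)L\bar K}.
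\]
Summing over $z$ finishes the proof.
\end{proof}

\section{Accurate-Belief Case}\label{sec:B}

\begin{theorem}\label{thm:Bup}
Run \psrl.
(a) Under Assumptions B and E, $\E[R_T]=\otil\big(H(K_1+(SA)^{5/4}K_2)\sqrt T\big)$.
(b) Under Assumption B alone, $\E[R_T]\le\poly\cdot T^{3/4}$.
\end{theorem}

\begin{theorem}\label{thm:Blow}
For every $T$ there is a problem with observed costs, $S=\order(\log T)$, $A=3$, $O=2$ and $H=3$ that satisfies Assumption B with $K_1=\order(\log^4T)$, and on which every algorithm has $\E[R_T]=\Omega(T^{3/4}/\log T)$ as $T\to\infty$.
\end{theorem}

The example is a lock that exists only with probability $q$. Regret is of order $qT$, up to a logarithm. Beliefs disagree only if two draws from the posterior are both locks, which has probability about $q^2$. So Assumption B permits $q=T^{-1/4}$.

\subsection{Proof of Theorem~\ref{thm:Bup}}

Let $p_t(\theta)$ be the law of $o_{t+1}$ given $\calF_{t+}$, computed under $\theta$. Define $e_t(\theta)\in\mathbb R^O$ by
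\[
e_t(\theta)(o):=\sum_{s,s'}h_t(\theta_*)(s)\,(\theta-\theta_*)(s'|s,a_t)\,\eta(o|s').
\]
Stochastic matrices contract $\ell_1$, so
\begin{equation}\label{eq:lin}
\|p_t(\theta)-p_t(\theta_*)-e_t(\theta)\|_1\le\|h_t(\theta)-h_t(\theta_*)\|_1 .
\end{equation}
Put $\calB:=\sum_{t\le T}\E\|h_t(\theta_*)-h_t(\theta_{k(t)})\|_1\le2K_1\sqrt T$. Appendix~\ref{app:dec} shows that
\begin{equation}\label{eq:dec}
\E[R_T]\le(H+1)(\E[K_T]+\calB)+H\sum_{t\le T}\E\|e_t(\theta_{k(t)})\|_1 .
\end{equation}
Given $\calF_{t+}$ and $\theta_*$, the state $s_t$ has law $h_t(\theta_*)$. Hence the last sum is at most $\calM$, and (a) follows from \eqref{eq:known} and Lemma~\ref{lem:count}.

For (b), let $\bar p_t:=\E[p_t(\theta_*)\mid\calF_{t+}]$. We first use the usual universal coding argument. Rounding the entries of $\theta$ up to multiples of $1/(ST)$ and normalizing the rows gives a kernel that is at least $\theta/(1+1/T)$ entrywise. There are at most $(ST+1)^{S^2A}$ such kernels. Their uniform mixture, with a uniform initial state, gives every history at least $e^{-\calI}$ times its likelihood under $\theta_*$, where $\calI:=S^2A\log(ST+1)+\log S+1$. The Bayes predictor minimizes expected log loss, so by Pinsker's inequality $\sum_{t\le T}\E\|p_t(\theta_*)-\bar p_t\|_1^2\le2\calI$.

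Fix $k$, and restrict expectations to $\{t_k\le T\}$. For $t<t_k$, both $\bar p_t$ and $h_t(\theta_{k(t)})$ are $\calF_{t_k}$-measurable. The triangle inequality through these two points and the sampling property give
\[
\E\sum_{t<t_k}\|p_t(\theta_k)-p_t(\theta_*)\|_1^2\le8\calI,\qquad \E\sum_{t<t_k}\|h_t(\theta_k)-h_t(\theta_*)\|_1\le2\calB .
\]
By \eqref{eq:lin}, $\E\sum_{t<t_k}\|e_t(\theta_k)\|_1^2\le16\calI+8\calB$.

Write $e_t(\theta_k)=M_k^\top x_t$, where $x_t(s,a):=h_t(\theta_*)(s)\one(a=a_t)$. Then $\|x_t\|_2\le1$ and $\|M_k\|_F^2\le4SA$. Let $L$ and $\bar K$ be the bounds on $T_k$ and $K_T$ in \eqref{eq:known}, and put $\Sigma_t:=L\,\mathrm{Id}+\sum_{u<t}x_ux_u^\top$. Since $\Sigma_{t+1}\preceq2\Sigma_{t_{k(t)}}$,
\[
\sum_{t\le T}x_t^\top\Sigma_{t_{k(t)}}^{-1}x_t\le2\sum_{t\le T}x_t^\top\Sigma_{t+1}^{-1}x_t\le2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2SA\log(1+T).
\]
Also $\|e_t(\theta_k)\|_1^2\le O\cdot x_t^\top\Sigma_{t_k}^{-1}x_t\cdot\operatorname{tr}(M_k^\top\Sigma_{t_k}M_k)$. Cauchy--Schwarz now yields
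\[
\sum_{t\le T}\E\|e_t(\theta_{k(t)})\|_1\le\sqrt{2SAO\log(1+T)}\,\sqrt{L\bar K\,(4SAL+16\calI+8\calB)}\le\poly\cdot T^{3/4}.
\]
Substituting in \eqref{eq:dec} proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:Blow}}

Let $\ell:=\lceil2\log_2T\rceil$. A state $(i,\beta,y)$ consists of a clock $i\in\{1,\dots,\ell\}$, a flag $\beta\in\{0,1\}$ and a bit $y$. The bit is both the observation and the cost. The initial state is $(1,1,0)$, and the actions are $0$, $1$ and \emph{safe}. In every model, \emph{safe} sends $(i,\beta)$ to $(1,1)$ and draws the next bit with mean $\frac12-\frac1{8\ell}$. An action $a\in\{0,1\}$ has the following effect.
\begin{itemize}
\item In the \emph{lock} $\theta_w$, $w\in\{0,1\}^\ell$, let $\beta':=\beta\one(a=w_i)$. If $i<\ell$, the pair moves to $(i+1,\beta')$ and the next bit is fair. If $i=\ell$, it moves to $(1,1)$ and the next bit has mean $\frac12-\frac{\beta'}4$. When $i=\ell$ and $\beta'=1$ we say that the lock \emph{opens}.
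\item In the \emph{null model} $\theta_\emptyset$ the pair moves in the same way with $\beta':=\beta$, and the next bit is always fair.
\end{itemize}
The prior picks a uniformly random lock with probability $q$, and $\theta_\emptyset$ otherwise.

In a lock, consecutive openings are separated by $\ell$ actions other than \emph{safe}. Playing \emph{safe} once and then repeating $w$ opens it every $\ell$ steps. So Lemma~\ref{lem:span} applies with $J(\theta_w)=\frac12-\frac1{4\ell}$, and likewise with $J(\theta_\emptyset)=\frac12-\frac1{8\ell}$.

Fix an algorithm. Let $\p^\circ$ be the law under which $\theta_*\sim f$ but the observations are generated by $\theta_\emptyset$. The two runs can be coupled to agree until the actions open $\theta_*$. Under $\p^\circ$ the actions are independent of $\theta_*$ and complete at most $T$ words. So, given that $\theta_*$ is a lock, it opens with probability at most $T2^{-\ell}\le1/T$, and
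\begin{equation}\label{eq:tv}
\|\p-\p^\circ\|_{\rm TV}\le q/T .
\end{equation}
Except at an opening, the next bit has mean at least $\frac12-\frac1{8\ell}$. Hence $\E[R_T]\ge qT/(8\ell)-1$. Taking $q=1$ gives the last row of Table~\ref{tab}. Taking $q=T^{-1/4}$ gives the theorem, by the next lemma, which is proved in Appendix~\ref{app:B}. \qed

\begin{lemma}\label{lem:lockB}
For $q=T^{-1/4}$, Assumption B holds with $K_1=\order(\log^4T)$.
\end{lemma}

\section{Estimable-Kernel Case}\label{sec:E}

Under Assumption E alone, \psrl{} can have linear regret. Take states $\{0,+,-\}$, initial state $0$ and a single observation. The agent may guess a sign, which costs $1$ in the opposite state and $0$ otherwise. It may also pay $1$ to move to $+$. Under a guess, the states $\pm$ stay put, and $0$ moves to a sign chosen uniformly by the prior. The only unknown rows belong to a state that is visited once, so $K_2=2$. With $v$ the minimal total cost, each sampled model is sure of its sign and never pays. The regret is $(T-1)/2$, although regret $1$ is possible. This is why \texttt{PSRL-Restart} starts from the marginal belief.

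\begin{theorem}\label{thm:Eup}
Under Assumption E, \texttt{PSRL-Restart} has $\E[R_T]=\otil\big((H+SAK_2)T^{3/4}\big)$.
\end{theorem}

\begin{theorem}\label{thm:Elow}
There is a family $(\theta_u)_{|u|\le1/4}$ with $S=4$, $A=3$, $O=2$ and $H=3$ with the following properties. Every prior on it satisfies Assumption E with $K_2=4\sqrt{\log(2T/\delta)}$, even with $t$ in place of $m_t(z)$. For each $T$, a two-point prior forces $\E[R_T]=\Omega(T^{3/4})$ for every algorithm. One fixed prior forces $\E[R_T]=\Omega(T^{3/4}/\log^2T)$ for every algorithm and all large $T$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:Eup}}

Let $L=\lceil T^{1/4}\rceil$. Alongside episode $k$, run a shadow trajectory from the same state $s_{t_k}$, with the same policy but with kernel $\theta_k$. Given $\calF_{t_k}$ and $\theta_k$, the law of $s_{t_k}$ is exactly the belief from which the policy starts. By \eqref{eq:bellman}, the shadow has expected cost at most $T_kJ(\theta_k)+H$.

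Couple the two trajectories maximally, one step at a time. They separate with probability at most $\E\sum_t\|\theta_k-\theta_*\|_{z_t}$, summed over the episode, and a separation changes the cost by at most $L$. The lengths $T_k$ are deterministic and $\E J(\theta_k)=\E J(\theta_*)$. Therefore $\E[R_T]\le H\lceil T/L\rceil+L\calM$, and Lemma~\ref{lem:count} gives $\calM=\otil(SAK_2\sqrt T)$. \qed

\subsection{Proof of Theorem~\ref{thm:Elow}}

The state consists of a hidden machine, good or broken, and an observed bit. The machine starts good and the bit starts at $0$. Under $\theta_u$ each later bit is drawn independently with mean $\frac12+u$. The action \emph{repair} makes the machine good. An action $a\in\{+1,-1\}$ breaks a good machine with probability $\max\{0,-au\}$ and leaves a broken one broken. The cost is $1$ if the machine is broken or the action is \emph{repair}, and $0$ otherwise. Repairing once and then playing the sign of $u$ costs $1$ in total, so Lemma~\ref{lem:span} applies with $J=0$.

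We have $\|\theta_u-\theta_{u'}\|_z\le4|u-u'|$ for all $z$. Estimate $u$ from the empirical mean of the bits, clipped to $[-\frac14,\frac14]$. Hoeffding's inequality and a union bound over $t$ give the stated $K_2$.

Choose $\gamma=2^{-j}$ with $1/8<\gamma\sqrt T\le1/4$, and let $L=\lceil T^{1/4}\rceil$. Fix a deterministic action sequence and a window of $2L$ steps. If the window contains a repair, it costs at least $1$. If not, then for one of $u=\pm\gamma$ at least $L/2$ of its first $L$ actions have the wrong sign. For that $u$, the machine is broken during the last $L$ steps with probability at least $1-(1-\gamma)^{L/2}\ge\gamma L/4$. The window then costs at least $\gamma L^2/4\ge1/32$. So the expected costs of the sequence under $\gamma$ and $-\gamma$ sum to at least $\lfloor T/(2L)\rfloor/32$.

An algorithm's actions depend only on the bits and its own randomness. Conditioning on the actions therefore leaves the machine's dynamics unchanged. The laws of the bits under $\pm\gamma$ have KL divergence at most $16\gamma^2T\le1$. By Pinsker's inequality, the two laws of the action sequence have common mass at least $1/4$. Thus
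\[
R_T(\theta_\gamma)+R_T(\theta_{-\gamma})\ge\lfloor T/(2L)\rfloor/128=\Omega(T^{3/4}).
\]
For the fixed prior, give each of $\pm2^{-j}$, $j\ge2$, mass proportional to $j^{-2}$, and use $R_T\ge0$. \qed

\section{Observed-Cost Case}\label{sec:obs}

When costs are observed, damage of size $\eps$ per step is noticed after about $\eps^{-2}$ steps. A mistake that stays hidden for $L$ steps therefore costs about $\sqrt L$, and not $L$. Assumption E leaves room for about $L$ such mistakes that cannot be learned away, and restarting every $L$ steps costs $T/L$. Balancing $L^{3/2}$ against $T/L$ suggests the exponent $3/5$. We now prove both directions.

\begin{theorem}\label{thm:obslow}
For every large $T$ there is a problem with observed costs, $S=\order(\log^2T)$, $A=3$, $O=2$ and $H=3$ that satisfies Assumption E with $K_2=\order\big(\log^2T\sqrt{2+\log(1/\delta)}\big)$, and on which every algorithm has $\E[R_T]=\Omega(T^{3/5})$.
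\end{theorem}

\begin{theorem}\label{thm:obsup}
Suppose costs are observed and Assumption E holds. For each fixed integer $r\ge2$, there is an algorithm, using $T$, $H$ and $K_2$, with $\E[R_T]\le\poly\cdot T^{3/5+2^{-r}}$. The polynomial depends only on $r$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:obslow}}

Set
\[
\ell=\lceil2\log_2T\rceil,\qquad W=\lceil T^{2/5}\rceil,\qquad\rho=W^{-3/2},\qquad p=2\ell^2/W\le1,\qquad\eps=1/(10\sqrt W).
\]
A state consists of a clock in $\{1,\dots,\ell\}$, a hidden mode, and a bit that is both the observation and the cost. The mode is \emph{idle}, \emph{damaged}, or a \emph{reading mode} $(j,\beta)$ with $1\le j\le\ell$ and $\beta\in\{0,1\}$. The action \emph{reset} leads to the initial state, which has clock $1$, mode idle and bit $1$. Under an action $a\in\{0,1\}$ the clock advances cyclically. The next bit has mean $\frac12+\eps$ if the mode is damaged, and $\frac12$ otherwise. In the model $\theta_w$, $w\in\{0,1\}^\ell$, the mode changes independently of that bit, as follows.
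\begin{itemize}
\item Idle becomes $(1,1)$ with probability $\rho$. This starts a \emph{pass}.
\item In mode $(j,\beta)$, when the clock equals $j$, the action is \emph{read} with probability $p$. Then $\beta':=\beta\one(a=w_j)$. If $j<\ell$ the mode becomes $(j+1,\beta')$. If $j=\ell$ it becomes idle when $\beta'=1$ and damaged when $\beta'=0$.
\item In all other cases the mode stays the same.
\end{itemize}
The prior on $w$ is uniform. Every new bit has mean at least $\frac12$. Resetting once and then playing $w_i$ at clock $i$ avoids all damage. So Lemma~\ref{lem:span} applies with $J=\frac12$.

\paragraph{Verifying Assumption E.} Let $\hat\theta_t$ be any fixed member of the family. It is exact outside the reading modes, and has error at most $2p$ in them. Let $N$ be the time spent in reading modes up to $T$. Under any algorithm, $N\le\sum_{t\le T}I_tD_t$ for independent variables, where $I_t$ is Bernoulli$(\rho)$ and $D_t$ is $\ell$ times a sum of $\ell$ geometric variables with parameter $p$. Such a geometric variable $G$ has $\E e^{xG}\le(1-x/p)^{-1}$ for $0\le x<p$. Hence $\E e^{D_t/W}\le(1-\frac1{2\ell})^{-\ell}\le2$, and
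\[
\E e^{N/W}\le(1+\rho)^T\le e^W .
\]
Apply the maximal inequality to the martingale $\E[e^{N/W}\mid\calF_{t+}]$, and then Jensen's inequality. With probability at least $1-\delta$, $\E[N\mid\calF_{t+}]\le W^2+W\log(1/\delta)$ for all $t$. In that event $m_t(z)\le W^2(2+\log(1/\delta))$ for every $z$ in a reading mode. So $K_2=4\ell^2\sqrt{2+\log(1/\delta)}$ suffices.

\paragraph{Bounding the regret.} Let $\theta_0$ be the system in which every pass ends in damage. The runs under $\theta_w$ and $\theta_0$ can be coupled to have the same actions and bits until a pass reads exactly $w$. Under $\theta_0$ at most $T$ words are read, independently of $w$. The coupling thus fails with probability at most $1/T$, and the expected total costs differ by at most $1$.

Under $\theta_0$, the \emph{excess} of a step is the mean of the next bit minus $\frac12$. It equals $\frac12$ at a reset, $\eps$ at any other damaged step, and $0$ otherwise. Consider a window of $3W$ steps and condition on the entire past, including the hidden state. Draw in advance the path $X$ that the mode, ignoring $\beta$, would follow without resets. This path does not depend on the actions. From idle, a pass starts within $W$ steps with probability at least $\rho W/2$. The rest of any pass has mean length at most $\ell^2/p=W/2$, so it ends within $W$ steps with probability at least $\frac12$. Thus $X$ is damaged during the last $W$ steps with probability at least $\rho W/4$.

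Given $X$, the bits up to the first reset have KL divergence at most $3W\cdot4\eps^2$ from fair bits. Their total variation distance from fair bits is therefore at most $\sqrt{6W\eps^2}<\frac14$. Let $\alpha$ be the probability that the agent resets in the window when it is fed fair bits.
\begin{itemize}
\item If $\alpha\ge\frac12$, the agent resets with probability at least $\frac14$, and the expected excess is at least $\frac18$.
\item If $\alpha<\frac12$, then for every $X$ it makes no reset with probability at least $\frac14$. The expected excess is at least $\frac14\cdot\frac{\rho W}4\cdot\eps W=\frac1{160}$.
\end{itemize}
Summing over windows gives $\E[R_T]\ge\lfloor(T-1)/(3W)\rfloor/160-1$. \qed

\subsection{Proof of Theorem~\ref{thm:obsup}}

The algorithm searches for $J_*:=J(\theta_*)$ with a subroutine $\texttt{Test}(g,\eps,N)$, which tries to hold the average cost near a target $g\in[0,2]$ for $N$ steps. Put
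\[
D:=2SO(S^2A+1)^{r-1},\qquad I:=\lceil3D\log T\rceil,\qquad U:=8\Gamma T^{3/5},
\]
where $\Gamma=\poly$ is chosen large enough below. We use two facts about a convex body $\calK$ of dimension at most $D$ with centroid $\bar x$.
\begin{itemize}
\item[(C1)] $\bar x+(\bar x-x)/D\in\calK$ for every $x\in\calK$ (Minkowski--Radon; see \citealp{bf}).
\item[(C2)] A closed half-space containing $\bar x$ contains at least $1/e$ of the volume of $\calK$ \citep{grunbaum}.
\end{itemize}

\paragraph{Episodes and features.} A test that starts at time $t_0$ draws $\theta'\sim f_{t_0}$ and sets
\[
\theta^-(s'|z):=\max\Big\{0,\ \theta'(s'|z)-\frac{2K_2}{\sqrt{m_{t_0}(z)}}\Big\},\qquad L:=\lceil4SH/\eps\rceil,\qquad B:=8H\sqrt{SL}.
\]
An \emph{episode} runs a deterministic policy $\pi$ that uses only the observations of that episode. It stops after $L$ steps, or as soon as its running sum $Y:=\sum(c_t-g)$ has $|Y|>B$. Thus $|Y|\le2B$, and an episode lasts at least $\min\{L,B/2\}\ge\sqrt L$ steps. There are finitely many such policies.

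Fix $\pi$ and a starting pair $(s,o)$ with $\eta(o|s)>0$. Under a kernel $\theta^-+\Delta$, the probability of a path, including the transition out of its last step, is a product that is a polynomial in the $S^2A$ entries of $\Delta$. Discard its monomials of degree $r$ or more. Sum the result over all paths, once with weight $Y$ and once with weight $1$. Let $\phi(\pi)\in\mathbb R^D$ list the coefficients of these two polynomials for all $(s,o)$. The agent can compute this vector. Let $\calK_0$ be the convex hull of the $\phi(\pi)$. Volumes and centroids refer to its affine hull, whose dimension we call $D'$. To \emph{play} $x\in\calK_0$ means to run one episode with a random policy whose mean feature is $x$.

\paragraph{Rounds.} The test keeps a convex body $\calK$, initially $\calK_0$. A round begins by finding the centroid $\bar x$ of $\calK$ and a simplex of maximal volume in $\calK$, with vertices $x_0,\dots,x_{D'}$ and vertex mean $y$. In each episode, the agent plays each $x_i$ with probability $\mu:=1/((D+1)(D'+1))$. With the remaining probability it plays $\bar x+(\bar x-y)/D$, which lies in $\calK$ by (C1). The mean of this choice is $\bar x$. The round ends when the outcomes $Y_k$ of its episodes sum to more than $U$. Let $\hat G$ be the affine function with
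\[
\hat G(x_i)=\mu^{-1}\sum_{k\text{ in the round}}Y_k\,\one(\text{episode $k$ chose vertex }i).
\]
The body is then cut to $\calK\cap\{\hat G\le U/2\}$.

After each action $a_t$, three conditions are checked in order. The test is \emph{interrupted} if $m_{t+1}(z)>2m_{t_0}(z)$ for some $z$; a new test with the same arguments then takes its place. It \emph{fails} if it has made $I$ cuts or $\calK$ has volume zero. It \emph{succeeds} if it has lasted $N$ steps.

\paragraph{The search.} Let $\eps_i:=(3/4)^i/4$, and let $i_*$ be the first index with $4\eps_{i_*}\le T^{-2/5}$. Then $\eps_{i_*}\ge T^{-2/5}/9$. Start with $u=1$ and do the following until time $T$.
\begin{enumerate}
\item For $i=0,\dots,i_*-1$, run $\texttt{Test}(u-2\eps_i,\eps_i,\lceil4IU/\eps_i\rceil)$. If it succeeds, replace $u$ by $u-\eps_i$.
\item For $i=i_*,\dots,0$, run $\texttt{Test}(u+\eps_i,\eps_i,\infty)$. If the last of these fails, act arbitrarily.
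\end{enumerate}
Each interruption doubles some $m_t(z)$. So there are at most $Q:=2i_*+1+SA\log_2(T+1)$ tests.

Call a failure \emph{false} if $J_*\le g-\eps$. For a test, let $\Lambda:=\sum_t1/m_{t_0}(z_t)$, summed over its steps. The key lemma, proved in Appendix~\ref{app:obs}, says that a false failure requires many visits to poorly known rows.

\begin{lemma}\label{lem:test}
If $\Gamma=\poly$ is large enough, then with probability at least $1-3/T$ every falsely failing test has $\Lambda>\eps^{3/2}T^{3/5-2^{-r}}$.
\end{lemma}

\paragraph{Bounding the regret.} Take $\Gamma$ large enough that also $U\ge2B$ in every test and $U\ge H+H\sqrt{2T\log T}$. A test has at most $I$ rounds, so over its steps
\begin{equation}\label{eq:budget}
\sum(c_t-g)\le I(U+2B)\le2IU .
\end{equation}
Since costs are observed, $c_t=c(h_t(\theta_*),a_t)$. By \eqref{eq:bellman} and Azuma's inequality, with probability at least $1-1/T$ we have $\sum(c_t-J_*)\ge-U$ over every time interval. Assume this event and the event of Lemma~\ref{lem:test}.

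A success with $J_*>g+\eps$ would give $\sum(c_t-J_*)<2IU-N\eps\le-2IU$, which is excluded. So $u\ge J_*$ at all times, and every failure in phase 2 is false. Let $\bar\eps$ be the maximum of $\eps_{i_*}$ and the values $\eps$ of all falsely failing tests. At the start of step $i$ of phase 1, and at the start of phase 2 with $i=i_*$,
\[
u-J_*\le4\max\{\eps_i,\bar\eps\}.
\]
This holds for $i=0$. If $\eps_i\le\bar\eps$, it persists because $u$ never increases. If $\eps_i>\bar\eps$, then either a success or a failure that is not false gives $u-J_*\le3\eps_i=4\eps_{i+1}$.

Consequently $g-J_*\le2\eps_i+4\bar\eps$ in phase 1, where also $2\eps_iN\le9IU$. In phase 2, step $i$ is reached only if $\eps_i\le\frac43\bar\eps$, so $g-J_*\le6\bar\eps$. If phase 2 ends, then $\bar\eps=\frac14$ and $c_t-J_*\le6\bar\eps$. Together with \eqref{eq:budget}, this gives
\[
\sum_{t\le T}(c_t-J_*)\le11QIU+6\bar\eps T .
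\]
By Lemma~\ref{lem:test} and $\eps^{-1/2}\le3T^{1/5}$,
\[
\bar\eps\le T^{-2/5}+3T^{-2/5+2^{-r}}\sum_{\text{failed tests}}\Lambda .
\]
Consider the event that the $j$th test fails at step $t$. It is $\calF_{t+}$-measurable, because costs are observed. On it the test was not interrupted, so $\E[n_{t+1}(z)\mid\calF_{t+}]\le2m_{t_0}(z)$ for all $z$, and hence $\E[\Lambda\mid\calF_{t+}]\le2SA$. The last sum therefore has expectation at most $2SAQ$. Including the exceptional events,
\[
\E[R_T]\le11QIU+6T^{3/5}+36SAQ\,T^{3/5+2^{-r}}+4 .
\]
This proves the theorem. \qed

\section{Conclusions}

The exponent $2/3$ is not optimal under any subset of the two assumptions of \citet{source}. Together they give $1/2$, and separately they give $3/4$. Observing the costs changes the exponent only when the kernel alone is estimable, where it becomes $3/5$.

Some limits of these results should be noted. The examples in Theorems~\ref{thm:Blow} and~\ref{thm:obslow} have a number of states polylogarithmic in $T$. They constrain bounds that are polynomial in the problem size, and do not address bounds with an arbitrary dependence on $S$. Theorem~\ref{thm:Elow} has no such restriction. Theorem~\ref{thm:obsup} approaches $3/5$ with polynomials of growing degree, and we do not know whether $\poly\cdot T^{3/5}$ itself is attainable. Finally, all three algorithms are statistical results, with no claim of computational efficiency.

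\appendix

\section{Regret Decomposition}\label{app:dec}

We prove \eqref{eq:dec}, following Lemma A.1 of \citet{source}. Given $\calF_{t+}$ and $\theta_*$, the cost $c_t$ has mean $c(h_t(\theta_*),a_t)$ and $o_{t+1}$ has law $p_t(\theta_*)$. In episode $k$, the action attains the minimum in \eqref{eq:bellman} for $\theta_k$ at $h_t(\theta_k)$. With $v_k:=v(\cdot;\theta_k)$, this gives
\[
c(h_t(\theta_k),a_t)-J(\theta_k)\le v_k(h_t(\theta_k))-\E[v_k(h_{t+1}(\theta_k))\mid\calF_{t+},\theta_*]+H\|p_t(\theta_k)-p_t(\theta_*)\|_1 .
\]
Sum over $t$ and take expectations. The terms in $v_k$ telescope to at most $H\E[K_T]$. Replacing $J(\theta_k)$ by $J(\theta_*)$ adds at most $\E[K_T]$, by \eqref{eq:known}. Replacing $c(h_t(\theta_k),a_t)$ by $c_t$ adds at most $\calB$. By \eqref{eq:lin}, the last terms sum to at most $H\calB+H\sum_t\E\|e_t(\theta_{k(t)})\|_1$. \qed

\section{Proofs of Section~\ref{sec:B}}\label{app:B}

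\subsection{Proof of Lemma~\ref{lem:lockB}}

In each model the pair $(i,\beta)$ is determined by the past actions, so all beliefs $h_t(\theta)$ are point masses. On point masses, \eqref{eq:bellman} forces $v=y+V(i,\beta)$, where
\[
J+V(i,\beta)=\min_a\{\text{mean of the next bit}+V(\text{next pair})\}.
\]
Call an action \emph{tight} if it attains this minimum. A cycle of pairs has mean cost $J$ exactly when all its actions are tight. Every action sequence reaches $(1,1)$ within $\ell$ steps.

In $\theta_w$, the cycle that spells $w$ is tight. Suppose an action other than $w_i$ were tight at $(i,1)$. Follow it by tight actions until $(1,1)$ is reached, and then by $w_1,\dots,w_{i-1}$. This is a tight cycle with no opening, so its mean cost is at least $\frac12-\frac1{8\ell}>J$, a contradiction. Hence the optimal policy plays $w_i$ at $(i,1)$.

In $\theta_\emptyset$, the next bit has mean at least $J$, with equality only for \emph{safe}. Following tight actions to $(1,1)$ shows that $V\ge V(1,1)$. Hence \emph{safe} is the only tight action at any pair.

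Let $q_t$ be the posterior probability of a lock, and let $F$ be the event that $q_t>2q$ for some $t\le T$. Stopping at the first such time gives $\p(F,\text{lock})\ge2q\,\p(F)$. By \eqref{eq:tv},
\[
\p(F,\text{lock})\le q\,\p^\circ(F)+q/T\le q\,\p(F)+2q/T .
\]
So $\p(F)\le2/T$.

Fix $t$. Call episode $j$ \emph{eligible} if $t_j\le t$ and $t_j+T_{j-1}\ge t-\ell$. This is decided before $\theta_j$ is drawn. Every episode that meets $[t-\ell,t]$ is eligible, and any other eligible episode was ended by the pseudo-count rule. So at most $M:=\ell+1+SA(2+\log_2T)=\order(\log^2T)$ episodes are eligible. Reveal their samples in order, and then reveal $\theta_*$ given $\calF_{t+}$. As long as the posterior probability of a lock is at most $2q$, each of these draws is a lock with conditional probability at most $2q$. Two or more of them are therefore locks with probability at most
\[
2M(M+1)q^2+2/T\le2(M+1)^2/\sqrt T .
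\]

Suppose at most one is a lock. We claim that $h_t(\theta_*)=h_t(\theta_{k(t)})$. This is clear if both models are null. If $\theta_*$ is a lock, then $t=1$ or $a_{t-1}$ is \emph{safe}, so every model is at $(1,1)$. Finally let $\theta_*=\theta_\emptyset$ and $\theta_{k(t)}=\theta_w$. The current episode began at time $1$, or began just after a \emph{safe} action, or has lasted at least $\ell$ steps. In each case it has passed through $(1,1)$ and followed $w$ since. The flag is then $1$ in both models, and the clocks agree. This proves the claim, and Assumption B holds with $K_1=4(M+1)^2$. \qed

\section{Proofs of Section~\ref{sec:obs}}\label{app:obs}

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:comp}
If $J_*\le g-\eps$, there is a policy $\pi_*$ whose episode under $\theta_*$ has $\E[Y]\le0$ from every starting pair $(s,o)$ with $\eta(o|s)>0$.
\end{lemma}
\begin{proof}
Given the first observation $o$, let $b$ be uniform on the states that can emit $o$. The policy runs $\pi^*(\cdot;\theta_*)$ on the filter started from $b$. Let $\tau$ be the length of the episode, and put $Z:=\sum_{t\le\tau}(c_t-J_*)$. Then $Y=Z-(g-J_*)\tau$.

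Suppose the initial state has law $b$. Since costs are observed, \eqref{eq:bellman} writes $Z$ as a difference of two values of $v$ plus a stopped martingale with increments bounded by $H$. Hence $\E_bZ\le H$ and $\E_bZ^2\le4H^2L$. Now fix $s$ in the support of $b$. Applying \eqref{eq:bellman} as an inequality along the filter started from $s$ gives $\E_sZ\ge-H$. As $\E_b$ is the uniform average of at most $S$ such expectations,
\[
\E_sZ\le2SH,\qquad\E_sZ^2\le4SH^2L .
\]
The second bound gives $\p_s(|Z|>B/2)\le\frac14$.

If $\tau=L$, then $(g-J_*)\tau\ge\eps L\ge4SH$. If $\tau<L$ and $|Z|\le B/2$, then $|Y|>B$, so $(g-J_*)\tau=|Z-Y|>B/2\ge4SH$. Therefore $\E_s[(g-J_*)\tau]\ge3SH$, and $\E_sY\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

By Assumption E and the sampling property, with probability at least $1-2/T$ every test has $\theta^-\le\theta_*$ entrywise. Condition on $\theta_*$ and on the start of such a test. All conditional expectations below include the hidden states. To apply martingale inequalities, let the test run without interruption or time limit until it fails or completes $T$ episodes. The actual test is an initial segment of this run.

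\paragraph{Marks.} Put $\Delta:=\theta_*-\theta^-\ge0$. Using extra randomness, \emph{mark} a transition from $z$ to $s'$ with probability $\Delta(s'|z)/\theta_*(s'|z)$. A step from $z$ is then marked with conditional probability
\[
\lambda(z):=1-\sum_{s'}\theta^-(s'|z)\le2SK_2/\sqrt{m_{t_0}(z)} .
\]
Call an episode \emph{bad} if it has at least $r$ marks. In the expansion of a path probability, the terms of degree $j$ in $\Delta$ add up to the probability of that path with exactly $j$ marks. Given the starting pair of episode $k$, define for $x\in\calK_0$
\[
\psi_k(x):=\E[Y;\text{ not bad}\mid x\text{ is played}],\qquad\chi_k(x):=\p(\text{bad}\mid x\text{ is played}).
\]
By the definition of $\phi$, both are affine in $x$. Moreover $|\psi_k|\le2B$, and the mean of $Y$ when $x$ is played is within $2B\chi_k(x)$ of $\psi_k(x)$. If episode $k$ belongs to a round with body $\calK$ and centroid $\bar x$, it is bad with conditional probability $\chi_k(\bar x)$. Since $\chi_k\ge0$, (C1) gives
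\begin{equation}\label{eq:dom}
\chi_k(x)\le(D+1)\chi_k(\bar x)\quad\text{for all }x\in\calK .
\end{equation}

\paragraph{Concentration.} Let $\iota:=4\log(2(D+r)T)$. With probability at least $1-1/T$, the following statements hold in all tests.
\begin{itemize}
\item[(i)] Over any $n$ consecutive episodes, the sum of $Y_k$, and for each $i$ the sum of $Y_k\one(\text{vertex $i$ is chosen})$, is within $4B\sqrt{n\iota}$ of the sum of its conditional means.
\item[(ii)] For each $j\le r$ and at all times, the number of steps that produce the $j$th mark of an episode is at most $\iota$ plus twice the sum of their conditional probabilities.
\item[(iii)] After any number of episodes, the sum of their conditional probabilities of being bad is at most $2\iota$ plus twice the number of bad ones.
\end{itemize}
Statement (i) is Azuma's inequality with a union bound. For (ii) and (iii), let $X_t$ be indicators with conditional means $\bar X_t$. Then $\exp\sum(X_t-(e-1)\bar X_t)$ and $\exp\sum((1-1/e)\bar X_t-X_t)$ are supermartingales, and each ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

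\paragraph{Counting bad episodes.} Suppose the actual test fails. Let $\nu_j$ be the number of its episodes with at least $j$ marks, so that $\nu_0\le T/\sqrt L$. Put $\Lambda':=\sum_t\lambda(z_t)^2\le4S^2K_2^2\Lambda$. A $j$th mark can occur only in an episode that already has $j-1$ marks, and these episodes contain at most $L\nu_{j-1}$ steps. By (ii) and Cauchy--Schwarz,
\[
\nu_j\le2\sqrt{L\nu_{j-1}\Lambda'}+\iota .
\]
With $\xi:=9(L\Lambda'+\iota)$, this gives $\nu_j/\xi\le\frac23\sqrt{\nu_{j-1}/\xi}+\frac19$. By induction $\nu_j\le\xi T^{2^{-j}}$. Let $P$ be the sum, over all episodes of the test, of the conditional probabilities of being bad. By (iii), $P\le20(L\Lambda'+\iota)T^{2^{-r}}$.

We have $L\le\poly/\eps$ and $B\le\poly/\sqrt\eps$. Since $\eps\ge T^{-2/5}/9$ and $r\ge2$, both $BT^{2^{-r}}$ and $B\sqrt{\nu_0}\le8H\sqrt{ST}L^{1/4}$ are at most $\poly\cdot T^{3/5}$. Hence, for every large enough $\Gamma=\poly$,
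\begin{equation}\label{eq:err}
\calE:=4(D+1)^3B\big(P+\sqrt{\nu_0\iota}\big)\le\Gamma\big(T^{3/5}+\eps^{-3/2}T^{2^{-r}}\Lambda\big).
\end{equation}
None of these bounds depends on $U$.

\paragraph{The cuts.} Suppose that the failure is false and that $\Lambda\le\eps^{3/2}T^{3/5-2^{-r}}$. Then $\calE\le U/4$ by \eqref{eq:err}. Let $x_*:=\phi(\pi_*)$, with $\pi_*$ from Lemma~\ref{lem:comp}, and put
\[
\calK_*:=(1-1/T)x_*+\calK_0/T\subseteq\calK_0 .
\]
We show by induction that every cut keeps $\calK_*$ and removes the centroid. Fix a round whose body $\calK$ contains $\calK_*$, and let $G:=\sum_k\psi_k$, summed over its episodes.

By (i), \eqref{eq:dom} and $\mu^{-1}\le(D+1)^2$,
\[
|\hat G(x_i)-G(x_i)|\le2B(D+1)P+4B(D+1)^2\sqrt{\nu_0\iota}.
\]
Every point of $\calK$ has barycentric coordinates in $[-1,1]$, since otherwise exchanging it for a vertex would enlarge the simplex. So $|\hat G-G|\le\calE$ on $\calK$.

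The round ended with $U<\sum_kY_k\le G(\bar x)+2BP+4B\sqrt{\nu_0\iota}\le G(\bar x)+\calE$. Thus $\hat G(\bar x)>U-2\calE\ge U/2$.

By Lemma~\ref{lem:comp}, $\psi_k(x_*)\le2B\chi_k(x_*)$. With \eqref{eq:dom}, this gives $G(x_*)\le2B(D+1)P$. Also $G\le2BT$ on $\calK_0$. So on $\calK_*$ we have $G\le2B(D+1)P+2B\le\calE$, and hence $\hat G\le U/2$. This completes the induction.

By (C2), each cut multiplies the volume by at most $1-1/e$. After $I$ cuts the volume would be less than $T^{-D}\operatorname{vol}\calK_0$. But the body always contains $\calK_*$, whose volume is $T^{-D'}\operatorname{vol}\calK_0\ge T^{-D}\operatorname{vol}\calK_0>0$. So the test cannot have failed in either way, a contradiction. \qed

\section{Other Proofs}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:span}}

Let $\mathcal T$ be the operator $(\mathcal Tw)(b):=\min_a\{c(b,a)-J+\E_\theta[w(b')\mid b,a]\}$. It is monotone, commutes with adding constants, and satisfies $\mathcal T^n0=V_n-nJ$. Put $w:=\limsup_n\mathcal T^n0$, so that $|w|\le1$. There are finitely many actions and observations, so $w\le\mathcal Tw$. The functions $\mathcal T^nw$ therefore increase, and they are at most $\mathcal T^n0+1\le2$. Their limit is a fixed point of $\mathcal T$ with values in $[-1,2]$. Adding $1$ gives a solution of \eqref{eq:bellman} with values in $[0,3]$. \qed

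\end{document}
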